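\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Plays}{\mathit{Plays}}
\newcommand{\out}[1]{\langle #1 \rangle}

\begin{document}

\title{On the existence of weak subgame perfect equilibria in concurrent games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider multi-player games of infinite duration on arbitrary directed graphs. The players move simultaneously, transitions are deterministic, and strategies are pure and see only the visited vertices. A weak subgame perfect equilibrium (weak SPE) resists, after every history, all unilateral deviations that change finitely many moves. Bruy\`ere, Le Roux, Pauly and Raskin proved that weak SPEs exist in large classes of turn-based games. We ask which simultaneous interactions can replace the taking of turns in their theorems.

With finitely many outcomes, the only obstruction lies within a single round: if every one-round game obtained by fixing the continuations has a pure Nash equilibrium, then the whole game has a weak SPE. No measurability is required. The same holds, with finite memory, for prefix-independent outcome functions on finite graphs. Their theorem on games with leaves behaves differently: it holds exactly for the interactions that satisfy a strictly stronger, hereditary form of Nash-solvability. Both answers follow from one general criterion. As a consequence, games with finitely many players, bounded lower-semicontinuous payoffs and Nash-solvable interactions have pure subgame perfect $\varepsilon$-equilibria.
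\end{abstract}

\section{Introduction}

A game of infinite duration may have no subgame perfect equilibrium (SPE), even with two players and three outcomes~\cite{SV03}. Existence is restored if a deviating player may change only finitely many of his moves. The resulting notion is the \emph{weak SPE} of~\cite{BBMR15}. Bruy\`ere, Le Roux, Pauly and Raskin~\cite{BLPR} prove that a turn-based game has a weak SPE when a leaf can be reached from every vertex and the leaves carry finitely many outcomes. They reduce two other classes to this one: games with finitely many outcomes, and prefix-independent games on finite graphs.

These theorems ask almost nothing of the outcome function. Their strong assumption is that one player moves at a time. It cannot simply be dropped, since one round of matching pennies has no pure equilibrium. \emph{Is a bad round the only thing that can go wrong?} With a finite horizon the answer is yes, by backward induction. With an infinite horizon there is no last round to start from, and a limit of finite-horizon equilibria may promise outcomes that its plays never deliver.

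We answer this question for concurrent games with deterministic transitions and pure strategies. We first prove a general criterion (Theorem~\ref{thm:general}). It reduces the existence of weak SPEs to finding, in each truncation of the game, a single path from which nobody gains by jumping to the boundary. We then derive the following results.
\begin{itemize}
\item Suppose that each round has a pure Nash equilibrium, whatever continuations are fixed. Then a weak SPE exists if there are finitely many outcomes (Theorem~\ref{thm:range}), and a finite-memory one exists if the graph is finite and the outcome function is prefix-independent (Theorem~\ref{thm:prefix}). In particular all \emph{Nash-solvable} interactions are allowed, and no others can be (Corollary~\ref{cor:exact}).
\item The theorem on games with leaves is false for Nash-solvable interactions. It holds exactly for those that are \emph{hereditarily solvable} (Theorems~\ref{thm:leaves} and~\ref{thm:converse}).
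\end{itemize}
So the two applications in~\cite{BLPR} hold for strictly more interactions than the theorem from which they were derived, and they need a different proof. Ours is an induction on the number of outcomes that can be sustained in a truncation.

\paragraph{{\bf Related work}}
Flesch et al.~\cite{Flesch10} construct pure subgame perfect $\varepsilon$-equilibria in turn-based games with finitely many players and bounded lower-semicontinuous payoffs. As noted in~\cite{BLPR}, their proof contains the existence of weak SPEs for payoffs of finite range. Corollary~\ref{cor:lsc} extends their theorem to Nash-solvable interactions. Later work on weak SPEs includes algorithms for $\omega$-regular objectives~\cite{BBGR18}, and Brice's fixed-point characterization, which gives a short existence proof for mean-payoff games~\cite{Brice26}. All of these papers deal with turn-based games. Passing to the limit of finite horizons does accommodate simultaneous moves, but it needs continuous payoffs~\cite{FL83}.

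Nash-solvable game forms go back to Gurvich~\cite{Gurvich}. The idea of classifying the local interactions that make a graph game well behaved is taken from Bordais, Bouyer and Le Roux~\cite{BBL21}. They show that two-player win/lose Borel games are determined when all their interactions are, and they discuss Nash equilibria for two players. Their method is a reduction to turn-based games. Section~\ref{sec:counter} shows that the obvious reduction of this kind fails for our problem. Pure Nash equilibria of concurrent games with unobserved actions are studied algorithmically in~\cite{BBMU15}.

Our proof borrows three ideas. Labeling vertices by shrinking sets of outcomes comes from~\cite{BLPR}, and the labelings that we look for are self-generating in the sense of~\cite{APS90}. Lemma~\ref{lem:level} is a weak form of Maskin monotonicity~\cite{Maskin}. Finally, the shape of Theorem~\ref{thm:general} recalls Neumann-Lara's theorem that a digraph has a kernel if each of its nonempty induced subdigraphs has a nonempty semikernel~\cite{NL71}.

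\paragraph{{\bf Applications to reactive synthesis}}
The components of a synchronous system act at the same time, and often observe the global state but not each other's actions. This is the model used here. Nash-solvability and hereditary solvability can be checked on each interaction separately, before the graph or the objectives are known. With hereditarily solvable interactions and finitely many outcomes, a designer may also impose any liveness property, that is, any set of plays that remains attainable after each history. By Theorem~\ref{thm:leaves}, some weak SPE satisfies it, and still does after any finite number of deviations.

\paragraph{{\bf Structure of the paper}}
Section~\ref{sec:prelim} fixes the model. The general criterion is proved in Section~\ref{sec:general}. It is applied to locally solvable games in Section~\ref{sec:first} and to games with leaves in Section~\ref{sec:second}. Section~\ref{sec:counter} shows that Nash equilibrium within a round cannot be strengthened to backward induction.

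\section{Preliminaries} \label{sec:prelim}

Unless stated otherwise, the sets of players, vertices, actions and outcomes have arbitrary cardinality. We use the axiom of choice.

\subsection{Games}

Let $\Pi$ be a nonempty set of players and $O$ a set of outcomes. The \emph{preference} $\prec_i$ of player $i$ is a strict weak order on $O$. This means that it is asymmetric and that the relation $\preceq_i$, defined by $o \preceq_i o'$ iff $o' \nprec_i o$, is transitive. Linear orders and real-valued payoffs are special cases.

\begin{definition}
A \emph{game form} $F = ((A_i)_{i\in\Pi}, X, \delta)$ consists of nonempty sets $A_i$ of actions, a set $X$ of \emph{results}, and a surjection $\delta : \prod_i A_i \to X$. A \emph{valuation} is a map $x : X \to O$. An action profile $a$ is a \emph{Nash equilibrium (NE)} for $x$ if
\[ x(\delta(a'_i,a_{-i})) \preceq_i x(\delta(a)) \quad \text{for all } i \in \Pi \text{ and } a'_i \in A_i. \]
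The form is \emph{Nash-solvable} if it has an NE for every finite set of outcomes, all preferences on this set, and every valuation.
\end{definition}

A form is \emph{turn-based} if its result depends on the action of one player only. Such a form is Nash-solvable.

\begin{example} \label{ex:forms}
In the following two forms, taken from~\cite[Figure~7]{BBL21}, player~1 picks a row and player~2 picks a column:
\[
F_1 = \begin{pmatrix} r & r & t \\ r & s & s \\ t & s & t \end{pmatrix},
\qquad
F_2 = \begin{pmatrix} r & s & t \\ s & r & t \\ t & t & t \end{pmatrix}.
\]
A finite two-player form is Nash-solvable iff, for every set $Y$ of results, some row is contained in $Y$ or some column avoids $Y$~\cite{Gurvich}. Each pair of results fills a row and a column of $F_1$, so $F_1$ is Nash-solvable. So is $F_2$, since its bottom right entry is always an NE.
\end{example}

\begin{definition}
A \emph{game} is a tuple $G = (\Pi, V, E, (F_v)_{v \in V}, O, \mu, (\prec_i)_{i\in\Pi})$ where:
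\begin{itemize}
\item $(V,E)$ is a directed graph in which the set $\Succ(v) = \{w \mid (v,w) \in E\}$ is nonempty for each $v$ (it may contain $v$);
\item $F_v = ((A_{v,i})_{i \in \Pi}, \Succ(v), \delta_v)$ is a game form whose results are the successors of~$v$;
\item $\mu : \Plays \to O$ is the outcome function, where $\Plays$ is the set of infinite paths, called \emph{plays}.
\end{itemize}
\end{definition}

An \emph{initialized} game $(G,v_0)$ has a distinguished vertex $v_0$, and its \emph{histories} are the finite paths that start at $v_0$. A \emph{leaf} is a vertex whose only successor is itself. The function $\mu$ is \emph{prefix-independent} if each play has the same outcome as its suffixes. A set $P$ of plays is a \emph{tail set} if, for every play $\rho$ and every suffix $\rho'$ of $\rho$, we have $\rho \in P$ iff $\rho' \in P$. A play $\rho$ is \emph{simple} if $\rho_m = \rho_n$ implies $\rho_{m+1} = \rho_{n+1}$. A finite graph has finitely many simple plays.

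\subsection{Strategies}

A \emph{strategy} $\sigma_i$ of player $i$ in $(G,v_0)$ maps each history ending in a vertex $v$ to an action of $A_{v,i}$. Strategies are thus pure and do not observe past actions. For a profile $\bar\sigma = (\sigma_i)_{i\in\Pi}$ and a history $g$, we write $\out{\bar\sigma}_g$ for the play that begins with $g$ and then follows $\bar\sigma$.

A profile has \emph{memory size at most $k$} if it is computed by a machine with at most $k$ states, as follows. The machine starts in a fixed state and updates its state on each traversed edge, and the action profile is a function of the current state and vertex. The machines of~\cite{BLPR} read vertices instead of edges. On a finite graph, they can simulate ours by also storing the previous vertex.

The \emph{unraveling} of $(G,v_0)$ is the game on the tree of histories, in which a history ending in $v$ carries the form $F_v$. A play of this tree, wherever it starts, is a sequence of prefixes of one play of $G$ from $v_0$, and it receives the outcome of that play. The unraveling is prefix-independent, and it has the same strategies and induced outcomes as $(G,v_0)$.

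\subsection{Variants of subgame perfect equilibria}

\begin{definition}
A profile $\bar\sigma$ is an \emph{SPE} of $(G,v_0)$ if
$\mu(\out{\sigma'_i,\bar\sigma_{-i}}_g) \preceq_i \mu(\out{\bar\sigma}_g)$
for all histories $g$, players $i$ and strategies $\sigma'_i$. It is a \emph{weak SPE} if this holds for all $\sigma'_i$ that differ from $\sigma_i$ on finitely many histories.
\end{definition}

The next proposition is proved in~\cite{BBMR15} for turn-based games.

\begin{proposition} \label{prop:oneshot}
A profile $\bar\sigma$ is a weak SPE iff, for every history $g$ with last vertex $v$, the action profile $\bar\sigma(g)$ is an NE of $F_v$ for the valuation $u \mapsto \mu(\out{\bar\sigma}_{gu})$.
\end{proposition}

\begin{proof}
The condition says that no deviation at $g$ alone is profitable after $g$, so it is necessary. Conversely, assume it, and let $\sigma'_i$ differ from $\sigma_i$ on $n \geq 1$ histories. Let $g$ be a longest one, and obtain $\sigma''_i$ from $\sigma'_i$ by restoring the action $\sigma_i(g)$. Against $\bar\sigma_{-i}$ and after any history, the strategies $\sigma'_i$ and $\sigma''_i$ yield either the same play, or the respective plays $\out{\bar\sigma}_{gu}$ and $\out{\bar\sigma}_{g}$, where $u$ results from a deviation of player $i$ at $g$. So $\sigma'_i$ is never better for him than $\sigma''_i$, and we conclude by induction on~$n$.
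\qed\end{proof}

For a valuation $x$ of $\Succ(v)$, let
\[ R_v(x) = \{ \delta_v(a) \mid a \text{ is an NE of } F_v \text{ for } x \}. \]
We use the same notation when $x$ is defined on all of $V$. The following property of these sets is used throughout.

\begin{lemma}[Leveling] \label{lem:level}
If $w \in R_v(x)$ and $y(u) \in \{x(u), x(w)\}$ for all $u \in \Succ(v)$, then $w \in R_v(y)$.
\end{lemma}

\begin{proof}
Let $a$ be an NE for $x$ with result $w$. We have $y(w) = x(w)$. Under $y$, a deviation from $a$ yields either the outcome that it yields under $x$, or $x(w)$ itself. In both cases it is not profitable.
\qed\end{proof}

\section{General conditions for the existence of weak SPEs} \label{sec:general}

In this section $\mu$ is prefix-independent, and $P$ is a tail set such that $\mu(P)$ is finite. The set $P$ contains the plays that an equilibrium is allowed to use. We put
\[ D(v) = \{ \mu(\rho) \mid \rho \in P \text{ starts at } v \}. \]

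A \emph{truncation} is a pair $(U,b)$ where $U \subseteq V$ and $b$ assigns an outcome $b(w) \in D(w)$ to each $w \in V \setminus U$. The game $G[U,b]$ is obtained by turning each $w \notin U$ into a leaf, and giving the outcome $b(w)$ to the plays that reach it. For $U = V$ this is $G$ itself.

A \emph{run} of $(U,b)$ is a path that starts in $U$ and is of one of two kinds:
\begin{itemize}
\item a play $\rho \in P$ that stays in $U$, with outcome $\mu(\rho)$;
\item a finite path that stays in $U$ until its last vertex $w \notin U$, with outcome $b(w)$.
\end{itemize}
Since $P$ is a tail set and $\mu$ is prefix-independent, the outcome of a run belongs to $D(u)$ for every vertex $u$ of the run.

For an outcome $o$, let $b^o : V \to O$ be equal to $o$ on $U$ and to $b$ elsewhere. A run with outcome $o$ is \emph{viable} if $w \in R_v(b^o)$ for each of its edges $(v,w)$.

\begin{theorem} \label{thm:general}
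Let $G$ be a game with a prefix-independent outcome function, and let $P$ be a tail set such that $\mu(P)$ is finite. The following are equivalent.
\begin{enumerate}
\item Every truncation $(U,b)$ with $U \neq \emptyset$ has a viable run.
\item For every truncation $(U,b)$ and every $v_0 \in U$, the game $(G[U,b],v_0)$ has a weak SPE $\bar\sigma$ such that each play $\out{\bar\sigma}_g$ belongs to $P$ or leaves $U$.
\end{enumerate}
If these conditions hold and every play of $P$ has a simple suffix, then the weak SPEs can be chosen with memory size at most $|\mu(P)|$.
\end{theorem}

We will use the case $U = V$ of the second condition, which gives a weak SPE of $(G,v_0)$ with all its plays in $P$. The first condition is much easier to check. It asks for one path, starting anywhere in $U$, and it ignores all deviations except those that leave $U$ at once.

\begin{example} \label{ex:pennies}
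Let $v$ carry the form $F_2$ of Example~\ref{ex:forms}. The results $r$ and $s$ are leaves with outcomes $o_1$ and $o_2$, and the result $t$ is $v$ itself. Let $\mu(v^\omega) = \bot$, with $\bot \prec_1 o_2 \prec_1 o_1$ and $\bot \prec_2 o_1 \prec_2 o_2$. Take $P = \Plays$ and $U = \{v\}$. The runs $vr$ and $vs$ are not viable, because one of the players can switch to the other leaf and gain. The run $v^\omega$ is viable.

Every weak SPE stays in $v$ forever, although both players prefer either leaf. Equilibrium plays therefore cannot be confined to leaves or to bottom strongly connected components, as they are in~\cite{BLPR}.
\end{example}

The proof of Theorem~\ref{thm:general} labels each vertex with a set of candidate outcomes, and discards the candidates that no run supports. The difficulty is to keep the labels nonempty. Suppose that discarding $o$ would empty the labels on a set $W$. We truncate the game to $W$ and show that $o$ is not the outcome of any viable run there. The new truncation has fewer viable outcomes, so by induction it has an equilibrium, which uses outcomes other than $o$. An invariant guarantees that these outcomes were never discarded on $W$, and this is a contradiction.

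We now give the details. Let $Z(U,b) \subseteq \mu(P)$ be the set of outcomes of the viable runs of $(U,b)$. A \emph{labeling} of $(U,b)$ assigns a \emph{nonempty} set $\lambda(v) \subseteq D(v)$ to each $v \in V$, with $\lambda(w) = \{b(w)\}$ for $w \notin U$. An edge $(v,w)$ is \emph{$(o,\lambda)$-good} if there is a valuation $x$ of $\Succ(v)$ such that
\begin{equation} \label{eq:good}
x(u) \in \lambda(u) \text{ for all } u \in \Succ(v), \qquad x(w) = o, \qquad w \in R_v(x).
\end{equation}
Enlarging the labels preserves goodness. For $v \in U$, let $\Phi_\lambda(v)$ be the set of outcomes $o$ such that some run of $(U,b)$ from $v$ has outcome $o$ and only $(o,\lambda)$-good edges. The labeling is a \emph{solution} of $(U,b)$ if $\lambda(v) \subseteq \Phi_\lambda(v)$ for all $v \in U$.

\begin{lemma} \label{lem:viable}
Let $(U,b)$ be a truncation.
\begin{enumerate}
\item[(a)] If $\lambda$ is a solution of $(U,b)$, then $\lambda(v) \subseteq Z(U,b)$ for all $v \in U$.
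\item[(b)] If $(W,c)$ is a truncation with $W \subseteq U$ and $c = b$ outside $U$, then
\[ Z(W,c) \subseteq Z(U,b) \cup c(U \setminus W). \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x$ satisfy~(\ref{eq:good}). Then $b^o(u) = x(u)$ for the successors $u \notin U$, and $b^o(u) = x(w)$ for the others. By Lemma~\ref{lem:level}, $w \in R_v(b^o)$. So a run with outcome $o$ and $(o,\lambda)$-good edges is viable.

(b) Take a viable run of $(W,c)$ with outcome $o$. If it ends in $U \setminus W$, then $o \in c(U \setminus W)$. Otherwise it is a run of $(U,b)$ with the same outcome. Each of its edges $(v,w)$ satisfies $w \in R_v(c^o)$ and $c^o(w) = o$, and we have $b^o(u) \in \{c^o(u), o\}$ for all $u$. By Lemma~\ref{lem:level}, the run is viable in $(U,b)$.
\qed\end{proof}

\begin{lemma} \label{lem:solution}
Under the first condition of Theorem~\ref{thm:general}, every truncation has a solution.
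\end{lemma}

We prove this by induction on $|Z(U,b)|$. Assume the first condition, fix $(U,b)$, and put $Z = Z(U,b)$. Suppose that every truncation $(W,c)$ with $|Z(W,c)| < |Z|$ has a solution. Call a labeling $\lambda$ of $(U,b)$ \emph{safe} if it satisfies two invariants.

\begin{description}
\item[INV1] $\lambda(v) \subseteq Z$ for all $v \in U$.
\item[INV2] Let $W \subseteq U$, and let $c(w) \in \lambda(w)$ for all $w \in V \setminus W$. Then every solution $\nu$ of $(W,c)$ satisfies $\nu(v) \subseteq \lambda(v)$ for all $v \in W$.
\end{description}

\noindent The next two lemmas complete the induction step.

\begin{lemma} \label{lem:minimal}
There is a safe labeling that is minimal for pointwise inclusion.
\end{lemma}

\begin{proof}
Let $\lambda_0(v) = D(v) \cap Z$ for $v \in U$, and $\lambda_0(w) = \{b(w)\}$ for $w \notin U$. We first check that these sets are nonempty. Let $W = \{v \in U \mid \lambda_0(v) = \emptyset\}$, and choose $c(w) \in \lambda_0(w)$ for $w \notin W$. If $W \neq \emptyset$, then $(W,c)$ has a viable run from some $v \in W$. Its outcome lies in $D(v)$, and it lies in $Z$ by Lemma~\ref{lem:viable}(b). This contradicts $v \in W$.

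So $\lambda_0$ is a labeling, and it satisfies INV1. For $W$, $c$ and $\nu$ as in INV2 and $v \in W$, both parts of Lemma~\ref{lem:viable} give
\[ \nu(v) \subseteq D(v) \cap Z(W,c) \subseteq D(v) \cap Z = \lambda_0(v). \]
Hence $\lambda_0$ is safe.

Now let $\lambda$ be the pointwise intersection of a nonempty chain of safe labelings. Its values are nonempty, because each is the intersection of a chain of nonempty finite sets. INV1 is clear. If $c$ selects from $\lambda$, it selects from every member of the chain. A solution of $(W,c)$ is then contained in every member, hence in $\lambda$. So $\lambda$ is safe, and Zorn's lemma applies.
\qed\end{proof}

\begin{lemma} \label{lem:key}
A minimal safe labeling $\lambda$ is a solution of $(U,b)$.
\end{lemma}

\begin{proof}
Fix $o \in Z$, and discard it wherever it is not supported:
\[
\lambda'(v) = \begin{cases}
\lambda(v) \setminus \{o\} & \text{if } v \in U \text{ and } o \notin \Phi_\lambda(v), \\
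\lambda(v) & \text{otherwise.}
\end{cases}
\]
We will show that $\lambda'$ is a safe labeling. Then $\lambda' = \lambda$ by minimality. Since $o \in Z$ is arbitrary, the lemma follows from INV1. We use the following observation twice.

\begin{quote}
$(*)$ Let $W \subseteq U$, and let $c(w) \in \lambda'(w)$ for all $w \notin W$. If a run of $(W,c)$ from $v$ has outcome $o$ and only $(o,\lambda)$-good edges, then $o \in \Phi_\lambda(v)$.
\end{quote}

\noindent This is immediate unless the run ends at a vertex $w \in U \setminus W$. In that case $o = c(w) \in \lambda'(w)$, so $o \in \Phi_\lambda(w)$. Appending a run from $w$ that witnesses this gives the required run of $(U,b)$ from $v$.

\medskip\noindent{\bf The sets $\lambda'(v)$ are nonempty.}
Let $W = \{v \in U \mid \lambda'(v) = \emptyset\}$. Each $v \in W$ satisfies $\lambda(v) = \{o\}$ and $o \notin \Phi_\lambda(v)$. Choose $c(w) \in \lambda'(w)$ for $w \notin W$. Then $c^o(u) \in \lambda(u)$ for every $u \in V$. Hence a viable run of $(W,c)$ with outcome $o$ would have only $(o,\lambda)$-good edges. As it starts in $W$, this is ruled out by $(*)$. With Lemma~\ref{lem:viable}(b) and INV1 we get
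\[ Z(W,c) \subseteq Z \setminus \{o\}. \]
By the induction hypothesis, $(W,c)$ has a solution $\nu$. For $v \in W$, INV2 gives $\nu(v) \subseteq \{o\}$, while Lemma~\ref{lem:viable}(a) gives $o \notin \nu(v)$. Since $\nu(v)$ is nonempty, $W$ must be empty.

\medskip\noindent{\bf The labeling $\lambda'$ is safe.}
INV1 is inherited from $\lambda$. Let $W \subseteq U$, let $c(w) \in \lambda'(w)$ for $w \notin W$, and let $\nu$ be a solution of $(W,c)$. By INV2 for $\lambda$, we have $\nu(u) \subseteq \lambda(u)$ for every $u \in V$. Suppose that $o \in \nu(v)$ with $v \in W$. Then some run of $(W,c)$ from $v$ has outcome $o$ and $(o,\nu)$-good edges. These edges are $(o,\lambda)$-good, so $o \in \Phi_\lambda(v)$ by $(*)$, and $o$ is not discarded at $v$. Therefore $\nu(v) \subseteq \lambda'(v)$ for all $v \in W$.
\qed\end{proof}

This proves Lemma~\ref{lem:solution}. We finish by turning a solution into a strategy profile.

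\begin{proof}[of Theorem~\ref{thm:general}]
Assume the first condition, let $\lambda$ be a solution of $(U,b)$, and work in $G[U,b]$. Call a play with outcome $o$ a \emph{plan} if it belongs to $P$ or visits $V \setminus U$, and all its edges are $(o,\lambda)$-good. The loop at a leaf $w \notin U$ is $(b(w),\lambda)$-good. Hence, for all $v \in V$ and $o \in \lambda(v)$, there is a plan $\rho_{v,o}$ from $v$ with outcome $o$. Suffixes of plans are plans with the same outcome. For each $(o,\lambda)$-good edge $(v,w)$, fix a valuation $x_{v,w,o}$ as in~(\ref{eq:good}), and an NE $a_{v,w,o}$ for this valuation with result $w$.

We attach to each history a plan that starts at its last vertex. The history $v_0$ receives any $\rho_{v_0,o}$. Suppose that $g$ has received a plan with first edge $(v,w)$ and outcome $o$. We put $\bar\sigma(g) = a_{v,w,o}$. The history $gw$ receives the rest of this plan, and each history $gu$ with $u \neq w$ receives $\rho_{u,o'}$, where $o' = x_{v,w,o}(u)$. After every history, $\bar\sigma$ follows the attached plan. By prefix-independence, $\out{\bar\sigma}_{gu}$ thus has outcome $x_{v,w,o}(u)$ for every successor $u$ of $v$, including $u = w$. By Proposition~\ref{prop:oneshot}, $\bar\sigma$ is a weak SPE as required by the second condition.

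For the memory bound, suppose that every play of $P$, and so every plan, has a simple suffix. Fix $o$ and let $V_o = \{v \mid o \in \lambda(v)\}$. Consider the maps $s : T \to T$ with $T \subseteq V_o$ such that $t\,s(t)\,s^2(t)\cdots$ is a plan with outcome $o$ for all $t \in T$. By Zorn's lemma, one of them is maximal under extension. Suppose that its domain $T$ misses some $v \in V_o$. By~(\ref{eq:good}), the plan $\rho_{v,o}$ stays in $V_o$. If it meets $T$, we can extend $s$ by the edge on which it first enters $T$. If it does not, we can extend $s$ by the edges of a simple suffix. Both cases contradict maximality, so we obtain a map $s_o$ defined on all of $V_o$. Now take $\rho_{v,o}$ to be the play generated by $s_o$ from $v$. The plan attached to a history is then determined by its last vertex $v$ and one outcome $o \in \mu(P)$. The machine stores $o$, and replaces it by $x_{v,s_o(v),o}(u)$ on the edge $(v,u)$.

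Conversely, let $\bar\sigma$ be as in the second condition, for some $v_0 \in U$. Cut $\out{\bar\sigma}_{v_0}$ at its first vertex outside $U$, if there is one. This gives a run, with some outcome $o$. For each of its edges $(v,w)$, Proposition~\ref{prop:oneshot} provides a valuation $x$ with $w \in R_v(x)$, $x(w) = o$, and $x = b$ outside $U$. By Lemma~\ref{lem:level}, the run is viable.
\qed\end{proof}

\section{First application: locally solvable games} \label{sec:first}

We call $(G,v_0)$ \emph{locally solvable} if the following holds for every history $g$, with last vertex $v$. Whenever a play $\rho_u$ extending $gu$ is chosen for each $u \in \Succ(v)$, the form $F_v$ has an NE for the valuation $u \mapsto \mu(\rho_u)$.

\begin{theorem} \label{thm:range}
Every locally solvable game $(G,v_0)$ whose outcome function has finite range has a weak SPE.
\end{theorem}

\begin{theorem} \label{thm:prefix}
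Let $(G,v_0)$ be locally solvable, with a prefix-independent outcome function. Suppose that the graph is finite or that the outcome function has finite range. Then $(G,v_0)$ has a finite-memory weak SPE, with memory size at most the number of outcomes of simple plays.
\end{theorem}

In both theorems, local solvability is automatic when all the forms are Nash-solvable. With turn-based forms we get back the existence statements of~\cite[Theorems~2 and~4]{BLPR}. Theorem~\ref{thm:prefix} covers, for instance, all finite mean-payoff games with Nash-solvable forms. Note that the hypothesis only involves the actual preferences of the players and the outcomes that can still occur.

\subsection{Proofs of Theorems~\ref{thm:range} and~\ref{thm:prefix}}

Finding a viable run looks circular, since the edges that it may use depend on its outcome. A diagonal argument shows that some edge works for all the relevant outcomes at once.

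\begin{lemma} \label{lem:diagonal}
In the setting of Section~\ref{sec:general}, suppose that $P$ contains all simple plays. Suppose also that $R_v(x) \neq \emptyset$ for every $v$ and every valuation $x$ such that $x(u) \in D(u)$ for all $u \in \Succ(v)$. Then every truncation $(U,b)$ with $U \neq \emptyset$ has a viable run.
\end{lemma}

\begin{proof}
Let $D'(u) = D(u)$ for $u \in U$, and $D'(u) = \{b(u)\}$ for $u \notin U$. We claim that each $v \in U$ has a successor $s(v)$ such that
\begin{equation} \label{eq:universal}
s(v) \in R_v(b^o) \quad \text{for all } o \in D'(s(v)).
\end{equation}
Otherwise, for each $u \in \Succ(v)$ we can choose $x(u) \in D'(u)$ with $u \notin R_v(b^{x(u)})$. By hypothesis there is some $w \in R_v(x)$. Since $x$ agrees with $b$ outside $U$, Lemma~\ref{lem:level} gives $w \in R_v(b^{x(w)})$, a contradiction.

Start anywhere in $U$, and follow $s$ as long as the current vertex is in $U$. The resulting path is finite or is a simple play, so it is a run. Its outcome belongs to $D'(u)$ for each of its vertices $u$. By~(\ref{eq:universal}), it is viable.
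\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:prefix}]
Delete the vertices that are not reachable from $v_0$, and let $P$ be the set of plays with a simple suffix. This is a tail set. Moreover $\mu(P)$ is the set of outcomes of simple plays, which is finite in both cases. Local solvability and prefix-independence give the hypothesis of Lemma~\ref{lem:diagonal}, so Theorem~\ref{thm:general} applies.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:range}]
The unraveling is locally solvable and prefix-independent, and it has finitely many outcomes. By Theorem~\ref{thm:prefix} it has a weak SPE, which is a weak SPE of $(G,v_0)$.
\qed\end{proof}

\subsection{Consequences}

For fixed preferences we obtain an exact description of the admissible forms.

\begin{corollary} \label{cor:exact}
Fix a graph with its forms, a vertex $v_0$, a finite set $O$, and preferences on $O$. There is a weak SPE from $v_0$ for every outcome function $\mu : \Plays \to O$ iff every form $F_v$ with $v$ reachable from $v_0$ has an NE for every valuation in $O$.
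\end{corollary}

\begin{proof}
The condition is sufficient by Theorem~\ref{thm:range}. Suppose that $F_v$ has no NE for $x$, and let $g$ be a history ending in $v$. Give the outcome $x(u)$ to all plays extending $gu$, for each $u \in \Succ(v)$. By Proposition~\ref{prop:oneshot}, there is no weak SPE.
\qed\end{proof}

We can also deduce results about unrestricted deviations. Let the outcomes be vectors of real payoffs, $\mu = (\mu_i)_{i \in \Pi}$. The function $\mu_i$ is \emph{lower-semicontinuous} if, whenever $\mu_i(\rho) > r$, some prefix of $\rho$ has only extensions with payoff above $r$. An \emph{$\varepsilon$-SPE} is a profile against which no player gains more than $\varepsilon$ by any deviation after any history.

\begin{corollary} \label{cor:lsc}
Let $(G,v_0)$ have finitely many players, Nash-solvable forms, and bounded lower-semicontinuous payoffs. Then it has a pure $\varepsilon$-SPE for every $\varepsilon > 0$. If the payoffs have finite range, it has a pure SPE.
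\end{corollary}

\begin{proof}
We use the standard reductions, as in~\cite{Flesch10,BBMR15}. For finite range, take the weak SPE of Theorem~\ref{thm:range}. The gain from a profitable deviation would be guaranteed by a finite prefix of the deviating play. Deviating only along this prefix would then be profitable, which is impossible. So the profile is an SPE.

In general, let $\mu'_i = \varepsilon \lceil \mu_i / \varepsilon \rceil$. This function has finite range. It is lower-semicontinuous, because $\mu'_i > r$ iff $\mu_i > \varepsilon \lfloor r/\varepsilon \rfloor$. As $\mu_i \leq \mu'_i < \mu_i + \varepsilon$, an SPE for $(\mu'_i)_i$ is an $\varepsilon$-SPE for $(\mu_i)_i$.
\qed\end{proof}

\subsection{Other local solution concepts}

A \emph{local concept} $N$ assigns a set $N_v(x)$ of action profiles to each vertex $v$ and each valuation $x$ of $\Succ(v)$. A profile $\bar\sigma$ \emph{obeys} $N$ if it satisfies the condition of Proposition~\ref{prop:oneshot} with $N_v$ in place of the NEs. We say that $N$ has the \emph{leveling property} if Lemma~\ref{lem:level} holds for the sets $R_v(x) = \delta_v(N_v(x))$.

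\begin{corollary} \label{cor:concepts}
Let $O$ be finite, and let $N$ be a local concept with the leveling property such that all the sets $N_v(x)$ are nonempty. Then some profile of $(G,v_0)$ obeys $N$.
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:viable} to~\ref{lem:diagonal} use no property of the sets $R_v(x)$ other than Lemma~\ref{lem:level} and their stated hypotheses. So the unraveling, with $P$ the set of all its plays and $U$ the set of all its vertices, has a solution. In the proof of Theorem~\ref{thm:general}, choose $a_{v,w,o}$ in $N_v(x_{v,w,o})$.
\qed\end{proof}

Strong Nash equilibria, from which no coalition can deviate to the strict benefit of all its members, have the leveling property by the proof of Lemma~\ref{lem:level}. So if $O$ is finite and each form has a strong equilibrium for every valuation, some profile resists all one-round deviations of all coalitions after all histories.

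As a second example, let each vertex have two successors, between which a finite committee decides. Accept a result unless a strict majority prefers the value of the other one. At least one result is accepted, and the leveling property holds. Thus every infinite binary agenda with finitely many outcomes has a profile in which no decision is opposed by a majority, even if the majority relation has cycles.

\section{Second application: games with leaves} \label{sec:second}

Following~\cite[Theorem~1]{BLPR}, we call $G$ a \emph{game with leaves} if it has a set $L$ of leaves such that:
\begin{enumerate}
\item $L$ is reachable from every vertex;
\item a play that reaches $l \in L$ has outcome $\mu(l^\omega)$;
\item the set $O_L = \{\mu(l^\omega) \mid l \in L\}$ is finite.
\end{enumerate}
Nothing is assumed about the plays that avoid $L$, and they may have infinitely many outcomes. We determine the forms for which these hypotheses still guarantee a weak SPE.

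\begin{definition}
A form $((A_i)_i, X, \delta)$ is \emph{hereditarily solvable} if the following holds for every nonempty $B \subseteq X$, every finite set $O$ with preferences, and every $x : B \to O$. There is an action profile $a$ with $\delta(a) \in B$ such that
\[ x(\delta(a'_i,a_{-i})) \preceq_i x(\delta(a)) \quad \text{for all $i$ and $a'_i$ with } \delta(a'_i,a_{-i}) \in B. \]
\end{definition}

A set $Q$ of plays from $v_0$ is \emph{dense} if every history is a prefix of a play of $Q$.

\begin{theorem} \label{thm:leaves}
Let $(G,v_0)$ be a game whose forms are hereditarily solvable.
\begin{enumerate}
\item[(a)] If $Q$ is dense and $\mu(Q)$ is finite, there is a weak SPE $\bar\sigma$ with $\out{\bar\sigma}_g \in Q$ for all histories $g$.
\item[(b)] If $G$ is a game with leaves, there is a weak SPE that reaches $L$ after every history and has memory size at most $|O_L|$.
\end{enumerate}
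\end{theorem}

\begin{theorem} \label{thm:converse}
Let $F$ be a form that is not hereditarily solvable. There is an initialized game with leaves that has no weak SPE, in which one vertex carries $F$ and all other vertices are turn-based. Its graph is finite if $F$ has finitely many results.
\end{theorem}

Taking $B = X$ shows that hereditarily solvable forms are Nash-solvable. The next example shows that the converse fails, and that the class goes well beyond turn-based forms.

\begin{example} \label{ex:hereditary}
The form $F_2$ of Example~\ref{ex:forms} is not hereditarily solvable, since $B = \{r,s\}$ leaves matching pennies. The form $F_1$ is hereditarily solvable. Indeed, singletons $B$ are trivial and $B = X$ is Nash-solvability. For each pair $B$, some diagonal entry lies in $B$ and has no other result of $B$ in its row or column.

Consider also a finite turn-based tree whose terminal nodes are labeled by results, with repetitions allowed. Its normal form is hereditarily solvable. Given $B$, delete the nodes from which no result of $B$ is reachable, apply backward induction to the remaining tree, and choose arbitrary moves at the deleted nodes. A deviation that ends in $B$ stays in the remaining tree, so it is not profitable.
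\end{example}

\subsection{Proof of Theorem~\ref{thm:leaves}}

\begin{lemma} \label{lem:hereditary}
In the setting of Section~\ref{sec:general}, suppose that all forms are hereditarily solvable and that a play of $P$ starts at every vertex. Then every truncation $(U,b)$ with $U \neq \emptyset$ has a viable run.
\end{lemma}

\begin{proof}
Suppose that $B = \Succ(v) \setminus U$ is nonempty for some $v \in U$. Hereditary solvability, applied to the restriction of $b$ to $B$, gives an action profile $a$ with some result $w \in B$. Let $o = b(w)$. Under $b^o$, the deviations from $a$ into $B$ are not profitable, and all other deviations yield $o$. So $vw$ is a viable run.

Otherwise no edge leaves $U$. Each valuation $b^o$ is then constant on $\Succ(v)$ for $v \in U$, so $R_v(b^o) = \Succ(v)$. Any play of $P$ that starts in $U$ is a viable run.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:leaves}]
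(a) In the unraveling, let $P$ be the set of plays that consist of prefixes of a play of $Q$. This is a tail set with finitely many outcomes. By density, it contains a play from every vertex. Apply Lemma~\ref{lem:hereditary} and Theorem~\ref{thm:general}.

(b) Give one common outcome to all plays that avoid $L$. The outcome function becomes prefix-independent. Let $P$ be the set of plays that reach $L$. It is a tail set, its plays have simple suffixes, and $\mu(P) = O_L$. Lemma~\ref{lem:hereditary} and Theorem~\ref{thm:general} give the required profile in the modified game. All the plays $\out{\bar\sigma}_g$ reach $L$, so their outcomes were not modified. By Proposition~\ref{prop:oneshot}, the profile is a weak SPE of $(G,v_0)$.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

We use $F$ to keep the players away from the leaves, and then let one player choose a natural number.

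\begin{proof}[of Theorem~\ref{thm:converse}]
Let $B \subseteq X$ and $x : B \to O_0$ witness that $F$ is not hereditarily solvable, with $O_0$ finite. Fix a player $j$. The initial vertex $v$ carries $F$, and its successors are the elements of $X$. Each $u \in B$ is a leaf with outcome $x(u)$, and $L = B$. At each $u \in X \setminus B$, player $j$ chooses between two further vertices $p$ and $q$, whose only successor is $v$.

The outcome set is the disjoint union of $O_0$ and $\mathbb N$. A play that avoids $L$ has outcome $0$ if it never visits $q$. Otherwise its outcome is the number of its visits to $v$ before the first visit to $q$. Each player keeps his preference on $O_0$, orders $\mathbb N$ as usual, and ranks $O_0$ below $\mathbb N$. This is a game with leaves.

Suppose that $\bar\sigma$ is a weak SPE. From any action profile of $F$ with result in $B$, some player can profitably deviate to another leaf. By Proposition~\ref{prop:oneshot}, the result of $\bar\sigma(g)$ is therefore outside $B$ for every history $g$ ending in $v$. If $B = X$, this is already absurd. Otherwise $\out{\bar\sigma}_v$ has some outcome $n \in \mathbb N$. Let player $j$ keep his actions at $v$, but choose $p$ at his first $n$ opportunities and $q$ at the next one. This changes his strategy on at most $n+1$ histories. The new play still avoids $L$, and its outcome is $n+1$, a contradiction.
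\qed\end{proof}

\section{A counterexample for backward induction within a round} \label{sec:counter}

Suppose that each form is the normal form of a finite tree, as in Example~\ref{ex:hereditary}. One might try to expand each round into its tree and apply~\cite{BLPR}. However, the resulting equilibrium may depend on moves made inside earlier rounds, and our strategies cannot see these moves. The following example shows that this dependence can be unavoidable. It also shows that the leveling property cannot be dropped from Corollary~\ref{cor:concepts}. It is the game $G_3$ of~\cite{BLPR}, with an additional waiting move, compressed into one vertex.

\begin{example}
There are three players and a vertex $v$, whose successors are $v$ itself and three leaves $l_1, l_2, l_3$ with outcomes $o_1, o_2, o_3$. The play $v^\omega$ has outcome $\bot$. The preferences are
\[ \bot \prec_i o_{i-1} \prec_i o_i \prec_i o_{i+1} \qquad \text{(indices modulo 3).} \]
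The form $F_v$ is the normal form of the following tree. Player~1 returns to $v$, exits to $l_1$, or passes. If he passes, player~2 exits to $l_2$ or passes. If both pass, player~3 exits to $l_3$ or returns to $v$.

Let $N_v(x)$ be the set of backward induction profiles of this tree for the valuation $x$. It is never empty. We claim that no strategy profile obeys $N$. If returning to $v$ is worth $z$, backward induction gives the following values at the nodes of the three players:
\[
\begin{array}{c|c|c|c}
z & \text{ player 3 } & \text{ player 2 } & \text{ player 1 } \\ \hline
\bot \text{ or } o_3 \; & o_3 & o_3 & o_1 \\
o_1 & o_1 & o_2 & o_2 \\
o_2 & o_3 & o_3 & o_2
\end{array}
\]
Let $f(z)$ be the entry in the last column, and note that $f(f(z)) = o_2$ for all $z$. Suppose that $\bar\sigma$ obeys $N$, and let $z_n = \mu(\out{\bar\sigma}_{v^n})$. Then $z_n = f(z_{n+1}) = f(f(z_{n+2})) = o_2$ for all $n \geq 1$. But when $z = o_2$, the only optimal move of player~1 is to return to $v$. He therefore returns in every round, and $z_1 = \bot$, a contradiction.

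A weak SPE does exist, as Theorem~\ref{thm:leaves} requires. In every round, let players~1 and~3 choose to exit, and let player~2 choose to pass. The outcome is $o_1$. Player~1 gets $o_1$ by returning and $o_3$ by passing, and neither of the other players can change the result.
\end{example}

\end{document}
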